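# On a Generalized Newton Scheme that Converges from Every Starting Point for Every Complex Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Newton scheme splits a function as $F=f+g$ and linearizes only $f$. We show that, for complex polynomials in one variable, splitting removes every restriction on the starting point. At step $m$ take $g(u)=c_mu^2$, where $c_m=-m$ if $m$ is a perfect square and $c_m=m^{3/2}$ otherwise, and move to the nearer root of the resulting quadratic. For every nonconstant polynomial and every starting point the iterates converge to a zero, with R-order at least two if that zero is simple. When the critical points are simple, two fixed splittings with sufficiently large coefficients are enough. This gives a generally convergent algorithm, made of two nested Newton iterations, for monic polynomials of any fixed degree $d\ge3$ with zeros in the unit disc. In real Hilbert spaces, and for any finite Lipschitz constant, one fixed splitting gives convergence under the sharp solvability condition $2K_0\eta\le1$, provided the domain contains the closed ball of radius $1/K_0$ about the starting point.

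**AMS subject classifications:** 65H05, 65H04, 65J15, 30C15, 49M15

**Key words:** Newton's method, function splitting, global convergence, generally convergent algorithm, semilocal convergence.

## 1. Introduction

Let $\mathscr X$ and $\mathscr Y$ be Banach spaces, and let $F$ be a differentiable map from an open set $\mathscr D\subset\mathscr X$ into $\mathscr Y$. We write $U(u,r)$ and $\overline U(u,r)$ for open and closed balls, and we look for a solution of $F(u)=0$. A splitting $F=f+g$ defines the generalized Newton scheme

$$f(u_m)+f'(u_m)(u_{m+1}-u_m)+g(u_{m+1})=0. \tag{1.1}$$

This scheme was studied by Uko and Adeyeye [15]. Argyros and Hilout [1] gave a semilocal analysis in which each subproblem is itself handled by Newton's method. They showed by an example that splitting can succeed where their conditions for Newton's method fail. Their conditions still require a good starting point, and they become more restrictive as the Lipschitz constants of $f'$ and $g'$ grow.

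The question behind this work is how far splitting can enlarge the set of admissible starting points. Here we answer it by making both Lipschitz constants large. For $\mathscr X=\mathscr Y=\mathbb C$ and $g(u)=c_mu^2$, the scheme (1.1) reads

$$F(u_m)+F'(u_m)s_m+c_ms_m^2=0,\qquad u_{m+1}=u_m+s_m. \tag{1.2}$$

We always take a root $s_m$ of least modulus, and ties may be broken arbitrarily. Thus, if $F(u_m)\neq0$,

$$u_{m+1}=u_m-\frac{2F(u_m)}{F'(u_m)\pm\sqrt{F'(u_m)^2-4c_mF(u_m)}},$$

with the sign that maximizes the modulus of the denominator. Our main result, Theorem 3.1, concerns the sequence

$$c_m=\begin{cases}-m,& m\text{ a perfect square},\\ m^{3/2},&\text{otherwise},\end{cases}\qquad m\ge1. \tag{1.3}$$

With this one sequence, **the iteration converges to a zero for every nonconstant complex polynomial and every starting point**. Multiple zeros and degenerate critical points are allowed. The iteration uses only $F(u_m)$ and $F'(u_m)$. It has no line search and no randomness, and it needs no bound on the degree or the coefficients.

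Section 4 treats fixed splittings. If the critical points are simple and $|c|$ is large, the periodic sequence $c,c,-c/2,\dots$ suffices, with an explicit rate. A constant sequence with large $|c|$ does not suffice, even for the quartic used as the example in [1]. We also show that, for Lipschitz operators on real Hilbert spaces, one fixed splitting gives convergence up to the center-Lipschitz threshold for solvability.

## 2. Preliminaries

We recall two results for comparison. Neither is used in our proofs. Suppose that $\mathscr D$ is convex, that $F'(u_0)^{-1}$ exists, and that for some $K\ge K_0>0$ and all $x,y\in\mathscr D$,

$$\|F'(u_0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|, \tag{2.1}$$

$$\|F'(u_0)^{-1}(F'(x)-F'(u_0))\|\le K_0\|x-u_0\|. \tag{2.2}$$

Put $\eta=\|F'(u_0)^{-1}F(u_0)\|$.

**Theorem 2.1** (see [1, Theorem 2.3]). *If $\overline U(u_0,1/K_0)\subset\mathscr D$ and $(4K_0+K+\sqrt{K^2+8KK_0})\,\eta\le4$, then Newton's method started at $u_0$ converges to a zero of $F$.*

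This condition was weakened in [2]. For $K>K_0$ it remains stronger than the condition $2K_0\eta\le1$, under which a solution exists [16].

Following Smale [12], an iteration for polynomials of degree $d$ is *generally convergent* if it converges to a zero for an open dense set of pairs (polynomial, starting point).

**Theorem 2.2** (McMullen [8]). *For $d\ge4$, no iteration $u\mapsto T_F(u)$ that is rational in $u$ and in the coefficients of $F$ is generally convergent for the polynomials of degree $d$.*

A topological form of this obstruction is given in [9]. Running several generally convergent rational iterations one after another solves the general equation only up to degree five [4].

Several ways around the obstruction are known. Shub and Smale [11] obtain general convergence by using complex conjugation. Hubbard, Schleicher and Sutherland [5] use many starting points. Sumi [13] uses random relaxation and obtains almost sure convergence from noncritical points. Backtracking methods [14] converge from generic starting points, and Kalantari's method [6] converges to a zero or a critical point. The methods of Kneser [7] and Hirano (see [10]) reach a zero from every point, but they compute and compare all Taylor coefficients. We know of no earlier deterministic iteration that does so from $F$ and $F'$ alone, without a descent test.

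Taking the nearer root of a quadratic model is an old device. It appears in the methods of Cauchy and Laguerre, and it underlies the global convergence of Wilkinson's shift [17].

The mechanism here is the following. For large $|c_m|$ the two roots of (1.2) are close to $\pm\sqrt{-F(u_m)/c_m}$, and the smaller one points downhill for $|F|$. In a suitable conformal coordinate, positive $c_m$ give horizontal steps and negative $c_m$ give vertical steps, as in coordinate descent. Many short horizontal steps lead to a local minimum of $\log|F|$ on a horizontal line. Since $\log|F|$ is harmonic, the next vertical step then leads away from a nearby critical point, whatever its order.

## 3. Global convergence analysis of the generalized Newton scheme

In this section $F$ is holomorphic. If $F(u_m)=0$, the sequence is constant from then on. Otherwise $s_m\neq0$, and we put

$$p_m=\frac{F'(u_m)}{c_ms_m},\qquad \theta_m=|1+p_m|-1,\qquad r_m^2=-\frac{F'(u_m)^2}{c_mF(u_m)},$$

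where the sign of $r_m$ is immaterial. If the segment $[u_m,u_{m+1}]$ lies in $\mathscr D$, we also put

$$a_m=\frac1{c_m}\int_0^1(1-t)F''(u_m+ts_m)\,dt,\qquad b_m=\frac1{c_m}\int_0^1F''(u_m+ts_m)\,dt.$$

The first three lemmas hold for arbitrary $c_m\ne0$.

**Lemma 3.1.** *We have*

$$\theta_m\ge0,\qquad |s_m|\le|F(u_m)/c_m|^{1/2},\qquad |F'(u_m)s_m|\le2|F(u_m)|, \tag{3.1}$$

$$F(u_{m+1})=-c_ms_m^2(1-a_m)=\frac{1-a_m}{1+p_m}F(u_m), \tag{3.2}$$

$$|\operatorname{Re}r_m|\le\theta_m,\qquad |r_m|\le|p_m|\le|r_m|+|r_m|^2,\qquad 2\operatorname{Re}p_m+|p_m|^2=2\theta_m+\theta_m^2. \tag{3.3}$$

*If $a_m\ne1$, then*

$$r_{m+1}^2=\frac{c_m}{c_{m+1}}\,\frac{(p_m+b_m)^2}{1-a_m}. \tag{3.4}$$

*Proof.* By (1.2), $F(u_m)=-c_ms_m^2(1+p_m)$. Hence the other root of (1.2) is $-s_m(1+p_m)$, and (3.1) follows. Taylor's formula gives (3.2) and $F'(u_{m+1})=c_ms_m(p_m+b_m)$, and these give (3.4).

Next, $r_m^2=p_m^2/(1+p_m)$, which yields the bounds on $|p_m|$. If $w^2=1+p_m$, then $r_m=\pm(w-1/w)$. Therefore $|\operatorname{Re}r_m|\le|w|-1/|w|\le\theta_m$. The last identity in (3.3) is $|1+p_m|^2=(1+\theta_m)^2$. □

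**Lemma 3.2.** *If $c_{m+1}/c_m\in[1,2]$ and $|a_m|,|b_m|\le\varepsilon\le1/2$, then*

$$\min\{1,|r_m|^2\}\le3(\theta_m+\theta_{m+1})+C\varepsilon,$$

*where $C$ is an absolute constant.*

*Proof.* We may assume that $\theta_m\le1$, so that $|p_m|\le3$. By (3.4) and (3.3), $|\operatorname{Re}p_m|\le\sqrt2\,\theta_{m+1}+C\varepsilon$. By (3.3) again, $|r_m|^2\le|p_m|^2\le3\theta_m+2|\operatorname{Re}p_m|$. □

**Lemma 3.3.** *Let $F$ be a polynomial of degree $d\ge1$ with zeros in $\overline U(0,R)$, where $R>0$. If $|u_m|\ge2R$, then $|F(u_{m+1})|\le|F(u_m)|$. If $d\ge2$, the ratio $|F(u_{m+1})/F(u_m)|$ is bounded away from $1$ as long as $u_m$ and $c_m$ stay in compact subsets of $\{|u|\ge2R\}$ and $\mathbb C\setminus\{0\}$.*

*Proof.* Let $\alpha_1,\dots,\alpha_d$ be the zeros, and put $w_i=u_m/(u_m-\alpha_i)$. Then $|\arg w_i|\le\pi/6$. Hence the numbers $\mu_i=w_i/\sum_l w_l$ satisfy $\sum\mu_i=1$ and $\sum|\mu_i|^2\le1$, with strict inequality if $d\ge2$.

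We have $s_m=-\lambda F(u_m)/F'(u_m)$ with $\lambda=p_m/(1+p_m)$. Since $|1-\lambda|\le1$, we have $2\operatorname{Re}\lambda\ge|\lambda|^2$. The inequality of arithmetic and geometric means gives

$$\left|\frac{F(u_{m+1})}{F(u_m)}\right|^{2/d}=\prod_i|1-\lambda\mu_i|^{2/d}\le1-\frac{|\lambda|^2}{d}\Big(1-\sum_i|\mu_i|^2\Big).$$

Finally, $|\lambda|\ge|r_m|/(1+|r_m|)>0$. □

In Lemmas 3.4–3.8 we make the following assumption.

**(H)** *$F$ is nonconstant and holomorphic on a connected open set $\mathscr D$, and $c_m$ is given by (1.3). The iterates lie in a compact subset of $\mathscr D$, and $F(u_m)\ne0$ for all $m$.*

The letters $C$ and $\kappa$ now denote positive constants that may change from line to line. They may depend on $F$ and on the sequence $\{u_m\}$, but not on the indices. All estimates are for large indices.

By (3.1), $|s_m|\le C|c_m|^{-1/2}\to0$, and so $|a_m|+|b_m|\le C/|c_m|$. Since $\sum1/|c_m|<\infty$, (3.2) gives

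$$\kappa\Pi_m\le|F(u_m)|\le C\Pi_m,\qquad \Pi_m=\prod_{i<m}(1+\theta_i)^{-1}. \tag{3.5}$$

It also shows that the limit $\phi=\lim|F(u_m)|$ exists. We put

$$z_j=u_{j^2},\qquad n_j=j^2+1+\lceil\sqrt j\,\rceil,\qquad I_j=\{j^2,\dots,n_j-1\}.$$

**Lemma 3.4.** *For any choice of square roots $\omega_m$ of $F'(u_m)^2/F(u_m)$,*

$$\sum_{m\in I_j}\theta_m\ge\frac1{2j}\Big(|\omega_{j^2}|-\max_{m\in I_j}|\omega_m-\omega_{j^2}|\Big).$$

*Proof.* We have $r_{j^2}=\pm\omega_{j^2}/j$, and $r_m=\pm i\,m^{-3/4}\omega_m$ for the other $m\in I_j$. By (3.3),

$$\theta_{j^2}\ge|\operatorname{Re}\omega_{j^2}|/j,\qquad \theta_m\ge m^{-3/4}|\operatorname{Im}\omega_m|.$$

The sum of $m^{-3/4}$ over these other indices is asymptotic to $1/j$, and the estimate follows. □

The next three lemmas rule out $\phi>0$. In that case we write $\Phi=\log(|F|/\phi)$ and $\Phi_j=\Phi(z_j)$, so that $\Phi_j\to0$.

**Lemma 3.5.** *If $\phi>0$, then $u_m$ converges to a point $\zeta$ with $F'(\zeta)=0$.*

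*Proof.* By (3.5), $\sum\theta_m<\infty$. The points $u_m$ with $j^2\le m\le n_j$ lie in a disc $B_j=\overline U(z_j,C/j)$, on which $|F|\ge\phi/2$. Put $M_j=\max_{B_j}(|F''|+|F'|^2)$, and define $\omega_m$ by one branch of $F'/\sqrt F$ on $B_j$. Then

$$|\omega_m-\omega_{j^2}|\le CM_j/j\quad(m\in I_j),\qquad \sum_{m\in I_j}|a_m|\le CM_j/j^2.$$

Lemma 3.4 and (3.2) now give

$$\Phi(u_{n_j})\le\Phi_j-\kappa|F'(z_j)|/j+CM_j/j^2. \tag{3.6}$$

Each of the remaining steps up to the index $(j+1)^2$ increases $\Phi$ by at most $Cj^{-3}$. Hence

$$\Phi_{j+1}\le\Phi_j-\kappa|F'(z_j)|/j+C/j^2. \tag{3.7}$$

Near any point $\zeta$ with $\Phi(\zeta)=0$, critical or not, we have $|\Phi(u)|\le C|u-\zeta|\,|F'(u)|$. By compactness, $\Phi_j=o(|F'(z_j)|)$. So (3.7) implies $\Phi_{j+1}\le(1-2/j)\Phi_j+C/j^2$, and therefore

$$j(j-1)\Phi_{j+1}\le(j-1)(j-2)\Phi_j+C.$$

Thus $\Phi_j\le C/j$. Summing (3.7), we obtain

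$$\sum_{i\ge j}|F'(z_i)|/i\le C/j. \tag{3.8}$$

The steps from $z_i$ to $z_{i+1}$ have total length at most $Ci^{-1/2}$. If $|F'(z_j)|\ge\varepsilon$, it follows that $|F'(z_i)|\ge\varepsilon/2$ for $j\le i\le j+\kappa\varepsilon\sqrt j$. The sum in (3.8) is then at least $\kappa\varepsilon^2j^{-1/2}$, which is impossible for large $j$.

Hence $F'(u_m)\to0$. Since the zeros of $F'$ are isolated and $s_m\to0$, the sequence converges to one of them. □

Still assuming $\phi>0$, we introduce near $\zeta$ the conformal coordinate

$$\xi=x+iy=\int_\zeta^u\frac{dz}{\sqrt{-F(z)}}.$$

In this coordinate $\Phi=\operatorname{Re}G$, where

$$G(\xi)=\log\frac{F(u)}{F(\zeta)}=\beta\xi^k+O(\xi^{k+1}),\qquad \beta\ne0,\quad k\ge2.$$

Let $\xi_m$ be the coordinate of $u_m$. Write $s_m=\sqrt{-F(u_m)}\,e_m\tau_m$ with $e_m^2=1/c_m$, and choose the sign of $e_m$ so that $\operatorname{Re}\tau_m\ge0$. Then $|\tau_m|\le1$, and (1.2) becomes $e_mG'(\xi_m)=\tau_m-1/\tau_m$. Hence $\tau_m=1+O(|e_m|)$, and

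$$\xi_{m+1}=\xi_m+e_m+O(|e_m|^2),\qquad \operatorname{Re}\big(e_mG'(\xi_m)\big)\le0. \tag{3.9}$$

For $m=j^2$ we have $e_m=\pm i/j$, and $\operatorname{Im}e_m\cdot\Phi_y(\xi_m)\le0$.

We call the $2j$ steps with $j^2<m<(j+1)^2$ the *$j$-th run*. In a run, $e_m=\pm m^{-3/4}$ and $e_m\Phi_x(\xi_m)\le0$. The imaginary part of $\xi_m$ varies by only $O(j^{-2})$ during the whole run.

**Lemma 3.6.** *If $\phi>0$, then the sequence $Z_j=j\,\xi_{j^2}$ is bounded.*

*Proof.* Put $\rho_j=|\xi_{j^2}|$ and $\Lambda=\rho_j+\rho_{j+1}+1/j$. In (3.6) we have

$$|F'(z_j)|\ge\kappa\rho_j^{k-1},\qquad M_j\le C(\rho_j+1/j)^{k-2}.$$

We first bound the increase of $\Phi$ from $\xi_{n_j}=x'+iy'$ to $\xi_{(j+1)^2}=x''+iy''$. Both points have modulus at most $C\Lambda$. Suppose that $x'\le x''$; the other case is symmetric.

Every $x\in(x',x'')$ is passed by a step to the right. That step starts at a point $\xi_m$ with $\Phi_x(\xi_m)\le0$ and $|\xi_m-(x+iy')|\le Cj^{-3/2}$. Therefore $\Phi_x(x+iy')\le Cj^{-3/2}\Lambda^{k-2}$. Integrating in $x$, and using $|y''-y'|\le Cj^{-2}$, we find

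$$\Phi_{j+1}\le\Phi(u_{n_j})+Cj^{-3/2}\Lambda^{k-1}. \tag{3.10}$$

Put $R_j=j\rho_j$ and $T_j=j^k\Phi_j$. Since $|\Phi_j|\le C\rho_j^k$,

$$|T_{j+1}-j^k\Phi_{j+1}|\le C\rho_{j+1}R_{j+1}^{k-1}.$$

Adding (3.6) and (3.10) and multiplying by $j^k$ gives

$$T_{j+1}\le T_j-\kappa R_j^{k-1}+C(R_j+1)^{k-2}+o(1)\,(R_j+R_{j+1}+1)^{k-1}.$$

Hence, for a fixed $\kappa_1>0$,

$$T_{j+1}\le T_j-3\kappa_1R_j^{k-1}+\kappa_1R_{j+1}^{k-1}+C.$$

The numbers $V_j=T_j-\kappa_1R_j^{k-1}$ therefore satisfy

$$V_{j+1}\le V_j-2\kappa_1R_j^{k-1}+C,\qquad |V_j|\le C(R_j+1)^k. \tag{3.11}$$

So there is $B\ge1$ such that $|V_j|\ge B$ implies $V_{j+1}\le V_j-\kappa|V_j|^{1-1/k}$. In particular, $V_j$ is bounded above.

If $V_j\le-B$ for one large $j$, then $|V_{i+1}|^{1/k}\ge|V_i|^{1/k}+\kappa$ for all $i\ge j$. This forces $R_i\ge\kappa i$ for large $i$, contrary to $\rho_i\to0$. Thus $V_j$ is bounded. By (3.11), so is $R_j=|Z_j|$. □

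**Lemma 3.7.** *We have $\phi=0$.*

*Proof.* Suppose that $\phi>0$. Write $Z=X+iY$ and $P(Z)=\operatorname{Re}(\beta Z^k)$. The functions $j^k\Phi(Z/j)$ converge to $P$ locally uniformly, together with their derivatives.

At a point with $Y\ne0$ and $P_X=0$, we have $k\beta Z^{k-1}=-iP_Y\ne0$. Since $P_{XX}=\operatorname{Re}\big(k(k-1)\beta Z^{k-2}\big)$, it follows that

$$|Z|^2P_{XX}=-(k-1)\,Y P_Y\ne0. \tag{3.12}$$

In particular, for $Y\neq0$ the polynomial $X\mapsto P_X(X+iY)$ has finitely many real zeros, all simple.

We claim that *every limit point $Z=X+iY$ of $\{Z_j\}$ with $Y\ne0$ satisfies $YP_Y(Z)<0$.*

Let $Z_{j+1}\to Z$ along a subsequence, and consider the rescaled run $W_m=j\xi_m$, $j^2<m\le(j+1)^2$. Its first point is bounded by Lemma 3.6, and its last point tends to $Z$. Its imaginary parts tend uniformly to $Y$, and its steps are $\pm j^{-1/2}(1+o(1))$.

Let $J$ be a fixed compact interval of positive length on which $P_X(\cdot+iY)\ne0$. For large $j$, (3.9) shows that $\operatorname{Re}W_m$ can cross $J$ only in the direction of $-P_X$. Apply this to $[B,B+1]$ and $[-B-1,-B]$, with $B$ large. The run begins and ends between these intervals, and it cannot cross either of them in both directions. So it stays bounded.

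The total length of the run tends to infinity. Hence some step to the right is immediately followed by a step to the left, and for this pair

$$\Phi_x(\xi_m)\le0\le\Phi_x(\xi_{m+1}).$$

Passing to a further subsequence, these points $W_m$ converge to a point $X^*+iY$ at which $P_X=0$ and $P_{XX}\ge0$. By (3.12), $P_{XX}>0$ and $YP_Y<0$ there. Small intervals on either side of $X^*$ can then be crossed only towards $X^*$. So the rest of the run stays near $X^*$, and $X=X^*$. The claim is proved.

Write $Z_j=X_j+iY_j$. By (3.9) and Lemma 3.6,

$$Y_{j+1}=Y_j+j\operatorname{Im}e_{j^2}+o(1),\qquad j\operatorname{Im}e_{j^2}=\pm1.$$

Consider any subsequence with $Z_j\to X+iY$. If $Y=0$, then $|Y_{j+1}|-|Y_j|\to1$ along it. If $Y\ne0$, the sign $\pm$ is eventually that of $-P_Y$, which by the claim is the sign of $Y$. So the same limit holds.

Hence $|Y_{j+1}|-|Y_j|\to1$ along the whole sequence. This contradicts Lemma 3.6. □

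The zeros of $F$ are isolated and $s_m\to0$. So Lemma 3.7 shows that $u_m$ converges to a zero $u^\star$ of $F$.

**Lemma 3.8.** *If $F'(u^\star)\ne0$, then $|u_m-u^\star|\le Cq^{2^m}$ for some $q<1$.*

*Proof.* By (3.5), $|r_m|^2$ is comparable to $1/(|c_m|\Pi_m)$, and $\Pi_m\to0$. Let neither $m$ nor $m+1$ be a square. In Lemma 3.2 we may take $\varepsilon=Cm^{-3/2}$, which is negligible compared with $\min\{1,|r_m|^2\}$. This gives

$$\Pi_{m+2}\le\Pi_m-\kappa\min\{\Pi_m,m^{-3/2}\}. \tag{3.13}$$

Suppose that $\Pi_m>m^{-3/2}$ for all large $m$. The sequence $\Pi_m$ is nonincreasing, so summing (3.13) gives $\Pi_m\ge\kappa m^{-1/2}$. Then $|r_{j^2}|\le Cj^{-1/2}$, and $|r_m|\le C/j$ for the other $m\in I_j$. By (3.3), $\sum_{m\in I_j}|p_m|\to0$.

By (3.2), $F(u_m)/F(z_j)\to1$ uniformly for $m\in I_j$. We can therefore choose the square roots so that $\omega_m/\omega_{j^2}\to1$ uniformly. Lemma 3.4 gives

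$$\sum_{m\in I_j}\theta_m\ge\frac{\kappa}{j\sqrt{\Pi_{j^2}}},$$

and the right side tends to zero. Hence $\sqrt{\Pi_{(j+1)^2}}\le\sqrt{\Pi_{j^2}}-\kappa/j$ for all large $j$. This is impossible, because $\sum1/j$ diverges.

So $\Pi_m\le m^{-3/2}$ for arbitrarily large $m$. For such $m$ we have $\Pi_i\le3i^{-3/2}$ when $m\le i\le2m$, and (3.13) gives $\Pi_{2m}\le e^{-\kappa m}$.

By (3.1) and (3.2), $|F(u_{i+1})|\le C_1i^{3/2}|F(u_i)|^2$ for a fixed $C_1$. The numbers $E_i=4C_1i^{3/2}|F(u_i)|$ thus satisfy $E_{i+1}\le E_i^2$. Since $E_{2m}<1$ for a suitable large $m$, the assertion follows. □

We can now state the main result.

**Theorem 3.1.** *Let $\{u_m\}$ be generated by (1.2) and (1.3), with ties broken arbitrarily.*

*(i) If $F$ is a nonconstant complex polynomial, then for every $u_1\in\mathbb C$ the sequence converges to a zero $u^\star$ of $F$.*

*(ii) If $F$ is nonconstant and holomorphic on a connected open set $\mathscr D$, the same holds whenever the iterates remain in a compact subset of $\mathscr D$.*

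*In both cases, if $u^\star$ is simple, then $|u_m-u^\star|\le Cq^{2^m}$ for some $q<1$.*

*Proof.* If an iterate is a zero, there is nothing to prove. Otherwise (ii) and the error estimate follow from Lemmas 3.7 and 3.8.

For (i), take $R$ as in Lemma 3.3, and put $R'=2R+\max_{|u|\le2R}|F(u)|^{1/2}$. If $|u_m|\le2R$, then $|u_{m+1}|\le R'$ by (3.1). Otherwise $|F(u_{m+1})|\le|F(u_m)|$. Hence

$$|F(u_m)|\le\max\Big\{|F(u_1)|,\ \max_{|u|\le R'}|F(u)|\Big\}\qquad\text{for all }m.$$

So the iterates are bounded, and (ii) applies. □

Let $\mathscr P_d$ be the set of monic polynomials of degree $d$ with all zeros in $\overline U(0,1)$.

**Corollary 3.1.** *For all $d\ge1$, $R>0$ and $\varepsilon>0$ there is $M$ such that the iterates of Theorem 3.1 satisfy $|F(u_m)|\le\varepsilon$ whenever $F\in\mathscr P_d$, $|u_1|\le R$ and $m\ge M$.*

*Proof.* The last proof bounds all these sequences uniformly. By (3.2), there is one constant $C$ with $|F(u_n)|\le C|F(u_m)|$ for all $n\ge m$.

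If the assertion failed, then for each $M$ one of the sequences would satisfy $|F(u_m)|\ge\varepsilon/C$ for all $m\le M$. Being a root of least modulus is a closed condition. A diagonal limit would therefore contradict Theorem 3.1. □

**Remark 3.1.** No iteration by continuous maps that fix the zeros converges uniformly on a disc containing two distinct zeros, because the image of the disc stays connected. The discontinuity in the choice of root is therefore essential. We give no explicit bound for $M$, and no rate at multiple zeros. The sequence (1.3) is designed for the guarantee, and the initial phase can be slow.

## 4. Semilocal convergence analysis with fixed splittings

We first use two fixed splittings with period three:

$$c_{3n}=c_{3n+1}=c,\qquad c_{3n+2}=-c/2,\qquad n\ge0. \tag{4.1}$$

The next theorem requires neither a small initial residual nor $F'(u_0)\neq0$.

**Theorem 4.1.** *There are absolute constants $C_0,\kappa_0>0$ with the following property. Let $F$ be holomorphic on a convex open set $\mathscr D\subset\mathbb C$, with $|F''|\le K$ and $|F'''|\le N$ there. Let $\eta>0$ and $0<\delta\le K$. Suppose that $S=\{u\in\mathscr D:|F(u)|\le\eta\}$ is compact, and that*

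$$|F'|^2+|FF''|\ge\delta|F|\quad\text{on }S. \tag{4.2}$$

*Let $c\in\mathbb C$ satisfy*

$$|c|\ge C_0\max\{K^2/\delta,\ N^2\eta/\delta^2\},\qquad \overline U\big(u,12\sqrt{\eta/|c|}\big)\subset\mathscr D\quad(u\in S).$$

*Then for every $u_0\in S$ the scheme (1.2), (4.1) is well defined and converges to a zero of $F$ in $S$. Moreover,*

$$|F(u_{6n})|\le\eta\exp(-\kappa_0n\delta/|c|),$$

*and the convergence is quadratic if the zero is simple.*

*Proof.* All constants in this proof are absolute. We may assume that no iterate is a zero. Put

$$\varepsilon=K/|c|,\qquad \nu=\varepsilon^2+N\sqrt\eta\,|c|^{-3/2},\qquad e=F''(u_0)/c.$$

The hypotheses give

$$\varepsilon\le1/C_0,\qquad \nu\le(C_0^{-1}+C_0^{-1/2})\,\delta/|c|. \tag{4.3}$$

For $m\le5$, induction with (3.1) and (3.2) gives $|a_m|\le\varepsilon$, $|F(u_m)|\le2\eta$ and $|s_m|\le2\sqrt{\eta/|c|}$. So the first six steps stay in $\mathscr D$, and

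$$b_m=(c/c_m)e+O(\nu),\qquad a_m=(c/2c_m)e+O(\nu).$$

Since $\sum_{m<6}c/c_m=0$, (3.2) yields

$$|F(u_6)|\le\frac{\exp(C\nu)}{1+\Theta}\,|F(u_0)|,\qquad \Theta=\max_{m\le3}\theta_m. \tag{4.4}$$

We claim that $\Theta\ge\kappa\delta/|c|-C\nu$. Since $\delta/|c|\le1$, we may assume that $\Theta$ is below a small absolute constant. Lemma 3.2, (3.3) and (3.4) then show that $P=\max_{m\le2}|p_m|$ is as small as we wish, if that constant is small and $C_0$ is large.

Put $E=\Theta+\nu+P^2$. By (3.3), $\operatorname{Re}p_m=O(E)$ for $m\le2$, and $\operatorname{Re}r_m=O(E)$ for $m\le3$. By (3.4),

$$r_1=\pm(p_0+e)+O(E),\qquad r_2=\pm i\sqrt2\,(p_1+e)+O(E),\qquad r_3=\pm\tfrac{i}{\sqrt2}(p_2-2e)+O(E).$$

The first relation gives $\operatorname{Re}e=O(E)$. The second gives $\operatorname{Im}(p_1+e)=O(E)$. Hence $p_1+e$, $r_2$ and $p_2$ are all $O(E)$. The third relation now gives $\operatorname{Im}e=O(E)$.

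Therefore $e$, $p_1$, $r_1$ and $p_0$ are $O(E)$, in this order. Thus $P+|e|\le CE$. Absorbing the term $P^2$, we obtain

$$|r_0|+|e|\le C(\Theta+\nu).$$

By (4.2), $\delta/|c|\le|r_0|^2+|e|\le|r_0|+|e|$. This proves the claim.

For $C_0$ large, (4.3), (4.4) and the claim give $|F(u_6)|\le\exp(-\kappa_0\delta/|c|)\,|F(u_0)|$. In particular $u_6\in S$, and the argument can be repeated. By (3.1) the steps are summable, so the iterates converge to a zero in $S$. Near a simple zero, (3.1) and (3.2) give $|F(u_{m+1})|\le8|c|\,|F(u_m)/F'(u_m)|^2$. □

As in [1], each subproblem can be solved by an inner Newton iteration started at $u_m$. For a quadratic, Newton's method converges to the nearer root whenever that root is unique. This is the classical theorem of Schröder and Cayley. Let $\Delta(F)$ denote the resultant of $F'$ and $F''$.

**Corollary 4.1.** *For each $d\ge3$ there is $A_d>0$ such that the scheme (1.2), (4.1) with $c=A_d\,\Delta(F)^{-4}$ has the following properties.*

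*(i) It converges to a zero from every $u_0\in\mathbb C$, for every $F\in\mathscr P_d$ with $\Delta(F)\neq0$.*

*(ii) For an open dense set of pairs $(F,u_0)\in\mathscr P_d\times\mathbb C$, of full measure, every subproblem is solved by the inner Newton iteration.*

*Proof.* (i) Take $\mathscr D=U(0,6)$ and $\eta=4^d$. Then $\overline U(0,3)\subset S\subset\overline U(0,5)$. The constants $K$, $N$ and $|\Delta(F)|$ are bounded in terms of $d$.

The Bézout identity for the resultant gives $|\Delta(F)|\le C_d(|F'|+|F''|)$ on $\mathscr D$. Hence (4.2) holds with $\delta=\kappa_d|\Delta(F)|^2$, and Theorem 4.1 applies if $A_d$ is large.

By Lemma 3.3, every sequence of iterates enters $U(0,2)$. After at most two more steps, each shorter than $1/2$, it is in $S$ at an index divisible by three.

(ii) Fix $F$ with simple zeros and $\Delta(F)\ne0$. The two roots of (1.2) have equal modulus exactly when $F'^2/(c_mF)\in[0,4]$. This defines a closed null set of points $u$.

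Off this set the step is a holomorphic map with derivative $(2c_m-F'')s/(F'+2c_ms)$, which has finitely many zeros. So preimages of null sets are null, and almost every $u_0$ never meets a tie.

Such a sequence reaches, in finitely many steps, a small invariant disc about a simple zero that contains no ties. This property persists under small changes of $(F,u_0)$. □

Thus two *nested* Newton iterations, with coefficients rational in those of $F$, are generally convergent on $\mathscr P_d$. This is consistent with Theorem 2.2, because the limit of the inner iteration is not a rational function.

We finally return to the operator setting of (2.1) and (2.2), with $\eta=\|F'(u_0)^{-1}F(u_0)\|>0$. In a real Hilbert space, the fixed splitting

$$g(u)=-\frac c\eta\,\|u-u_0\|^2F(u_0),\qquad f=F-g,$$

turns (1.1) into

$$F(u_m)+F'(u_m)s_m=\frac c\eta\,\|s_m\|^2F(u_0),\qquad u_{m+1}=u_m+s_m. \tag{4.5}$$

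Each step needs two linear solves with $F'(u_m)$ and one square root. Equation (4.5) makes sense in any Banach space. Its iterates stay close to the Newton path used in continuation methods (see [3]).

**Theorem 4.2.** *Let $\mathscr X$ and $\mathscr Y$ be real Banach spaces. Suppose that (2.1) and (2.2) hold, that $\overline U(u_0,1/K_0)\subset\mathscr D$, and that*

$$0<2K_0\eta\le1.$$

*Put $c=2K^2/K_0$. Then (4.5) has a unique solution $s_m$ of least norm at each step, and the iterates converge to a zero of $F$. They satisfy*

$$\|F'(u_0)^{-1}F(u_m)\|\le\frac54\Big(1-\frac{K_0}{4K}\Big)^m\eta,$$

*and the convergence is quadratic if $2K_0\eta<1$.*

*Proof.* Normalize so that $F'(u_0)=I$. Put $y=F(u_0)/\eta$ and $\gamma=K/(2c)=K_0/(4K)\le1/4$. We show by induction that $t_m=\|u_m-u_0\|<1/K_0$ and

$$\|F(u_m)-\tau_my\|\le\gamma\tau_m\qquad\text{for some }0<\tau_m\le(1-\gamma)^m\eta.$$

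This holds for $m=0$ with $\tau_0=\eta$. Assume it for $m$. By (2.2),

$$t_m-K_0t_m^2/2\le\|F(u_m)-F(u_0)\|\le\eta-(1-\gamma)\tau_m.$$

Hence

$$(1-K_0t_m)^2\ge1-2K_0\eta+2K_0(1-\gamma)\tau_m. \tag{4.6}$$

Also $\|F'(u_m)^{-1}\|\le(1-K_0t_m)^{-1}$.

The solutions of (4.5) are the vectors $s(\tau)=F'(u_m)^{-1}(\tau y-F(u_m))$ with $c\|s(\tau)\|^2=\tau$. At $\tau=0$ the left side of this last equation is positive. At $\tau=(1-\gamma)\tau_m$, (4.6) shows that it is at most

$$\frac{4c\gamma^2\tau_m^2}{2K_0(1-\gamma)\tau_m}=\frac{\tau_m}{4(1-\gamma)}\le(1-\gamma)\tau_m.$$

So there is a least root $\tau_{m+1}\in(0,(1-\gamma)\tau_m]$, and it gives the solution of least norm. By (4.6),

$$\|s_m\|=\sqrt{\tau_{m+1}/c}\le(1-K_0t_m)/(2K),$$

so $t_{m+1}<1/K_0$. By (2.1), $\|F(u_{m+1})-\tau_{m+1}y\|\le K\|s_m\|^2/2=\gamma\tau_{m+1}$. The induction is complete.

The steps are summable, so the iterates converge to a zero. If $2K_0\eta<1$, then (4.6) also gives

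$$\tau_{m+1}\le\frac{c(1+\gamma)^2}{1-2K_0\eta}\,\tau_m^2,$$

and the derivative at the limit is invertible. □

The condition $2K_0\eta\le1$ cannot be weakened, since $\eta-x+K_0x^2/2$ has no real zero when it fails.

**Example 4.1.** Consider the polynomial $F(u)=9u^4+10u-0.95$ of [1, Example 3.1], now on all of $\mathbb C$. Its critical points are the three roots of $\zeta^3=-5/18$. They are simple, and $F(\zeta)\ne0$ at each of them.

(a) By Theorem 3.1, the scheme (1.2), (1.3) converges from every complex starting point. By Theorem 4.1, the periodic scheme converges from every point of a given bounded set once $|c|$ is large enough.

(b) The constant sequence $c_m\equiv c$ has a cycle of period two for every $c\in\mathbb C$ of sufficiently large modulus. To see this, note that the three values $F''(\zeta)=108\zeta^2$ have equally spaced arguments. We may therefore choose $\zeta$ with

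$$\operatorname{Re}\big(F''(\zeta)/c\big)\le-\tfrac12|F''(\zeta)/c|.$$

The steps from $\mu-t$ to $\mu+t$ and back solve (1.2) if

$$F(\mu\mp t)\pm2tF'(\mu\mp t)+4ct^2=0.$$

The difference of these equations, divided by $2t$, is $F'(\mu)+O(t^2)=0$. The implicit function theorem gives $\mu=\zeta+O(t^2)$. The remaining equation reads $1/c=-4t^2/(F(\zeta)+O(t^2))$, and it has a small solution $t\ne0$ for all large $|c|$.

At both points $p=-\frac{F''(\zeta)}{2c}(1+O(t))$, which has positive real part. So $|1+p|>1$, and each step is the root of least modulus. Hence the two splittings in Theorem 4.1 cannot be replaced by one of the same form.
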